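\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\boldsymbol{q}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\coreset}{\mathcal{C}}
\newcommand{\ret}{\mathcal{S}}
\newcommand{\Refine}{\mathsf{Refine}}
\newcommand{\Tcen}{T^{\mathsf{cen}}_\gamma}
\newcommand{\Tmed}{T^{\mathsf{med}}_\gamma}
\newcommand{\Tmean}{T^{\mathsf{mean}}_\gamma}

\title{Simpler Relational Clustering Using Greedy Box Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Esmailpour and Sintos recently showed that $k$-center, $k$-median and $k$-means clustering of the results of an acyclic join can be approximated in $\tilde O(kN)$ time, where $N$ is the size of the database, plus one call to an ordinary clustering algorithm on $\tilde O(k)$ points. Their proof develops a randomized BBD tree, uses it to find preliminary solutions, and passes these to two earlier coreset constructions. We give a short, self-contained proof that needs none of these steps. One loop handles all three objectives: take the box with the largest error, bisect the bounding box of the join results inside it, and stop after a prescribed number of steps. The analysis is a pigeonhole argument and a geometric series. The resulting algorithms are deterministic, save logarithmic factors, and match or improve each approximation factor.
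\end{abstract}

\section{Introduction}

The points that one wants to cluster are often the results of a join over several tables. A join of $m$ tables with $N$ tuples each can have $N^m$ results, so listing the points may cost far more than reading the database. A \emph{relational} clustering algorithm finds good centers while working only with the tables.

Esmailpour and Sintos~\cite{ES26} gave the first such algorithms whose running time is nearly linear in each of $k$ and $N$. Their main result, Theorems~5.2 and~6.6 of~\cite{ES26}, covers $k$-center, $k$-median and $k$-means clustering. In this paper we prove it again, in a slightly stronger form, by an elementary argument. All we use about joins is that the number of results inside a box, their bounding box, and one of them can be found in linear time.

\subsection{Notation and problem definition}

\paragraph{Join queries.}
A database instance $\D$ consists of relations $R_1,\dots,R_m$, each with at most $N$ tuples, over a total of $d$ real-valued attributes. The result $\Q(\D)$ of the query $\Q=R_1\bowtie\dots\bowtie R_m$ is the set of points of $\R^d$ whose projection on the attributes of $R_j$ belongs to $R_j$ for every $j$. We write
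\[
P=\Q(\D),\qquad n=|P|\le N^m .
\]
The query is \emph{acyclic} if its relations can be arranged in a tree, the \emph{join tree}, so that the relations containing any one attribute form a subtree. Queries are acyclic until Section~\ref{sec:ext}. As in~\cite{ES26}, $m$, $d$ and the accuracy $\eps\in(0,1)$ are constants, and arithmetic operations and comparisons take unit time.

\paragraph{Clustering.}
Let $\phi$ be the Euclidean distance and $\phi(p,C)=\min_{c\in C}\phi(p,c)$. The $k$-center, $k$-median and $k$-means costs of a set $C$ of centers on a finite multiset $X$ are
\[
\mathbf{u}_C(X)=\max_{p\in X}\phi(p,C),\qquad
\mathbf{v}_C(X)=\sum_{p\in X}\phi(p,C),\qquad
\mu_C(X)=\sum_{p\in X}\phi^2(p,C).
\]

\begin{definition}[Relational $k$-center/median/means clustering]
The input is $\Q$, $\D$ and an integer $1\le k\le n$. The task is to choose $k$ points of $P$ of minimum $k$-center (resp.\ $k$-median, $k$-means) cost on $P$. We write $\opt$ for an optimal choice.
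\end{definition}

For each objective we are given a $\gamma$-approximation algorithm for explicitly listed points, which chooses its $k$ centers among those points. We call it the \emph{standard algorithm}, and denote its running time on $y$ points by $\Tcen(y)$, $\Tmed(y)$ or $\Tmean(y)$. We keep two conventions of~\cite{ES26}: the standard algorithms for $k$-median and $k$-means accept points with weights (multiplicities), and constant factors in the argument $y$ are suppressed. We call an algorithm deterministic if it uses no randomness outside its call to the standard algorithm.

\subsection{Related work}

Curtin et al.~\cite{CMN20} and Moseley et al.~\cite{MPSW21} gave constant-factor approximations for relational $k$-means. Agarwal et al.~\cite{AEH24} studied relational $k$-center, and Esmailpour and Sintos~\cite{ES24} studied relational $k$-median and $k$-means. The running times of all these algorithms have a term at least quadratic in $k$, which was removed in~\cite{ES26}. We are not aware of another proof of the results of~\cite{ES26}.

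Our geometric ingredients are classical. We use the fair split tree of Callahan and Kosaraju~\cite{CK95}, and Lemma~\ref{lem:tree}(ii) is a version of their bound on outer rectangles. Splitting the largest box first goes back to Vaidya~\cite{Vai89} and Feder and Greene~\cite{FG88}. Refining the cell with the largest local error is also standard in adaptive approximation; see~\cite{BD04}.

For $k$-center, the closest work is that of Abrahamsen et al.~\cite{ABB17} on clustering the points inside a query range. They descend a precomputed compressed octree using bounding-box queries, first to obtain a lower bound on the optimum and then to obtain a coreset. Section~\ref{sec:center} is essentially a one-phase version of their idea. Their framework excludes $k$-means. Oh and Ahn~\cite{OA18} handle $k$-median and $k$-means range queries, after preprocessing all the points, with a $k^5$ term in the query time.

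For $k$-median and $k$-means, the closest work is the coreset of Frahling and Sohler~\cite{FS05} for points on a bounded integer grid. They refine a quadtree cell when its number of points, scaled by its side length, exceeds a threshold obtained by guessing the optimum. We borrow this measure of error, and the idea of treating cells near to and far from the optimal centers separately. From Har-Peled and Mazumdar~\cite{HM04} we take exponential grids, which appear only in our analysis, and the principle that moving the points a little yields a coreset. Cap\'o et al.~\cite{CPL18} bisect longest sides of boxes in a $k$-means heuristic, and bound its error in terms of the counts and diagonals of the boxes.

What we add is the observation that a fair split tree can be expanded directly over a join, together with a short proof that a fixed number of greedy splits suffices. No estimate of the optimum and no bound on the spread of the points is needed.

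\subsection{Our results}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Problem}&\textbf{Method}&\textbf{Approximation}&\textbf{Running time}\\\hline
$k$-center&\cite[Thm.~5.2]{ES26}&$(1+\eps)\gamma$&$O(kN\log^2N+k\log^4N+\Tcen(k))$\\\cline{2-4}
&Theorem~\ref{thm:center}&$(1+\eps)\gamma$&$O(kN+N\log N+\Tcen(k))$\\\hline\hline
$k$-median&\cite[Thm.~6.6]{ES26}&$(2+\eps)\gamma$&$O(kN\log^5N+k\log^7N+\Tmed(k\log^4N))$\\\cline{2-4}
&Theorem~\ref{thm:means}&$(2+\eps)\gamma$&$O(kN\log N+\Tmed(k\log N))$\\\hline\hline
$k$-means&\cite[Thm.~6.6]{ES26}&$(4+\eps)\gamma$&$O(kN\log^5N+k\log^7N+\Tmean(k\log^4N))$\\\cline{2-4}
&Theorem~\ref{thm:means}&$(2+\eps)\gamma$&$O(kN\log N+\Tmean(k\log N))$\\\hline
\end{tabular}
\caption{Bounds for acyclic joins. Those of~\cite{ES26} hold with probability at least $1-1/N$ and use hashing; ours are deterministic. For a cyclic join, $N$ becomes $N^{\mathsf{fhw}}$ in every row.}
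\label{tab:results}
\end{table}

Table~\ref{tab:results} states the main result of~\cite{ES26} next to what we prove.

\begin{itemize}
\item In Section~\ref{sec:tree} we describe the greedy procedure and prove the one geometric lemma on which its analysis rests.
\item In Section~\ref{sec:center} we show that $O(k)$ splits suffice for $k$-center.
\item In Section~\ref{sec:means} we show that $O(k\log N)$ splits suffice for $k$-median and $k$-means. The better factor for $k$-means is due only to a folklore averaging argument, Lemma~\ref{lem:two}.
\item In Section~\ref{sec:ext} we extend the theorems to cyclic queries and to projections.
\end{itemize}

The randomized BBD tree of~\cite{ES26} also supports approximate ball queries, which are of independent interest. Our proof bypasses that data structure and does not reproduce it.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Boxes.}
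A \emph{box} is a product of $d$ intervals, its \emph{sides}. A side may be unbounded, and may be open or closed at either end. The \emph{bounding box} of a nonempty finite set is the smallest box containing it.

\paragraph{An oracle for boxes.}
The next lemma is the usual dynamic program over a join tree, due to Yannakakis~\cite{Yan81}. We include its proof in Appendix~\ref{app:oracle}.

\begin{lemma}
\label{lem:oracle}
After $O(N\log N)$ preprocessing time, the following can be computed deterministically in $O(N)$ time for any box $\rho$: the number $|P\cap\rho|$ and, if it is positive, the bounding box of $P\cap\rho$ and one point of $P\cap\rho$.
\end{lemma}

\paragraph{Centers among the input points.}
We also use a folklore fact; see~\cite{AV07} for the case $z=2$.

\begin{lemma}
\label{lem:two}
Let $z\in\{1,2\}$, let $Y$ be a nonempty finite multiset in $\R^d$, and let $C$ be a set of $k$ points in $\R^d$. Some set $C'$ of at most $k$ points of $Y$ satisfies $\sum_{y\in Y}\phi^z(y,C')\le 2\sum_{y\in Y}\phi^z(y,C)$.
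\end{lemma}

\begin{proof}
Group the points of $Y$ by their nearest center in $C$. Consider a nonempty group $X$, and take its center as the origin. Then
\[
\sum_{x\in X}\sum_{y\in X}\|x-y\|^z\le 2|X|\sum_{y\in X}\|y\|^z .
\]
For $z=1$ this is the triangle inequality. For $z=2$ the right side exceeds the left by $2\|\sum_{y\in X}y\|^2$. Hence some $x\in X$ has $\sum_{y\in X}\|x-y\|^z\le2\sum_{y\in X}\|y\|^z$. Let $C'$ contain one such point from each group.
\end{proof}

\section{Overview}

\paragraph{Previous method.}
The proof in~\cite{ES26} first computes an approximate solution and then builds a coreset around it. Computing that solution requires counting and removing the join results in a ball, and sampling from those that remain. To this end the authors adapt the BBD tree~\cite{AMN98}, whose cells are boxes with holes, and keep it balanced by random sampling. On top of the tree they run a binary search over pairwise distances for $k$-center, and an iterated sampling algorithm for $k$-median and $k$-means. The outputs go to the coreset constructions of~\cite{AEH24} and~\cite{ES24}, the second of which has to be accelerated.

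\paragraph{Our approach.}
We build the coreset directly. We partition space into boxes, and replace the join results in each box by one of them. The error of a box can be bounded from the output of Lemma~\ref{lem:oracle}, so we always split the box for which this bound is largest. We never search the resulting tree, so it need not be balanced.

To see why few splits are enough, fix an optimal solution. Call a box coarse if its points are widely spread compared with their distance to the optimal centers, and fine otherwise. Splitting a coarse box always separates two points of a small grid drawn around those centers, so there are fewer than $K$ coarse boxes, where $K$ is the size of the grid. For $k$-median and $k$-means, the errors of all fine boxes together amount to a small fraction of the optimum. By the time the partition has $2K$ boxes, we have split at least $K$ fine boxes, and each of them had at least the error of any box that remains. The remaining error is therefore small too.

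\section{Fair split tree}
\label{sec:tree}

\subsection{Definition of the tree}

Each node $u$ of the tree has a box $\square_u$ for which $P_u=P\cap\square_u$ is nonempty. The box of the root is $\R^d$. Let $n_u=|P_u|$, and let the \emph{size} $s_u$ be the sum of the $d$ side lengths of the bounding box of $P_u$. Note that the size depends on the points and not on $\square_u$, and that
\begin{equation}
\label{eq:diam}
\phi(p,p')\le s_u\qquad\text{for all }p,p'\in P_u .
\end{equation}
If $s_u=0$, then $u$ is a leaf. Otherwise, let $[a,b]$ be a longest side of the bounding box of $P_u$, say in coordinate $i$, with ties going to the smallest $i$. The two children of $u$ have the boxes
\[
\square_u\cap\{x: x_i\le (a+b)/2\}\qquad\text{and}\qquad\square_u\cap\{x: x_i>(a+b)/2\}.
\]
Both contain a point of $P$, so the tree is finite. To \emph{split} a node is to replace it by its children.

\begin{lemma}
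\label{lem:tree}
If $v$ is a child of $u$, then {\rm(i)} $s_v\le(1-\frac1{2d})s_u$, and {\rm(ii)} every side of $\square_v$ has length at least $\frac{s_u}{2d}$.
\end{lemma}

\begin{proof}
Each half of $[a,b]$ has length at least $\frac{s_u}{2d}$. The bounding box of $P_v$ lies in that of $P_u$, and its $i$-th side avoids one of the halves. This gives (i). The $i$-th side of $\square_v$ contains the other half. Any other side of $\square_v$ is a side of $\square_u$. It is unbounded if $u$ is the root. If $u$ has a parent $w$, then by induction its length is at least $\frac{s_w}{2d}\ge\frac{s_u}{2d}$. This gives (ii).
\end{proof}

\subsection{Counting coarse nodes}

For $\delta\in(0,1)$ and an integer $J\ge0$, let
\[
K(\delta,J)=k\,(J+1)\,(2h+1)^d,\qquad\text{where }h=\lceil 8d/\delta\rceil .
\]

\begin{lemma}
\label{lem:coarse}
Let $C$ be a set of $k$ points and let $r>0$ be such that $\phi(p,C)\le2^Jr$ for all $p\in P$. Put $f(p)=\max\{r,\phi(p,C)\}$. Call a node $u$ \emph{fine} if $s_u\le\delta f(p)$ for all $p\in P_u$, and \emph{coarse} otherwise. Then the tree has fewer than $K(\delta,J)$ coarse nodes.
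\end{lemma}

\begin{proof}
Draw $J+1$ grids around each center, and let $G$ be their union:
\[
G=\Bigl\{\,c+\frac{2^jr}{h}\,x\ :\ c\in C,\ j\in\{0,\dots,J\},\ x\in\{-h,\dots,h\}^d\Bigr\}.
\]
We claim that if $v$ is a child of a coarse node $u$, then $\square_v$ contains a point of $G$.

Take $p\in P_u$ with $f(p)<s_u/\delta$, and take any $p'\in P_v$. By~\eqref{eq:diam}, $f(p')\le f(p)+s_u<2s_u/\delta$. Since $r\le f(p')\le2^Jr$, some $j\in\{0,\dots,J\}$ has $f(p')\le2^jr<2f(p')$. The grids with this index have spacing
\[
\frac{2^jr}{h}<\frac{4s_u}{\delta h}\le\frac{s_u}{2d}.
\]
Let $c\in C$ be nearest to $p'$, so that $\phi(p',c)\le 2^jr$, and consider the $j$-th grid around $c$. In each coordinate $i$, its values divide $[c_i-2^jr,\,c_i+2^jr]$ into equal pieces. The $i$-th side of $\square_v$ meets this interval, at $p'_i$, and by Lemma~\ref{lem:tree}(ii) it is longer than a piece. So it contains one of the values. As this holds in every coordinate, the claim follows.

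Now start from the root, split all internal nodes one at a time, and count the current boxes that meet $G$. The count starts at $1$ and never decreases. Every coarse node has positive size and so is split, and by the claim this raises the count by one. The current boxes are disjoint, so the count never exceeds $|G|\le K(\delta,J)$.
\end{proof}

\subsection{Greedy splitting in the relational setting}

We construct only the top of the tree. The procedure $\Refine(t,\kappa)$ takes an integer $t>k$ and a \emph{key} $\kappa(u)$, which will be $s_u$ for $k$-center, $n_us_u$ for $k$-median, and $n_us_u^2$ for $k$-means.

\begin{enumerate}
\item Let $\mathcal L$ contain only the root.
\item While $|\mathcal L|<t$ and some node of $\mathcal L$ has a positive key, split a node of $\mathcal L$ with the largest key.
\item Return the set $\coreset$ that contains, for each $u\in\mathcal L$, one point $p_u\in P_u$ with weight $n_u$.
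\end{enumerate}

The sets $P_u$, $u\in\mathcal L$, partition $P$. If the loop ends with $|\mathcal L|<t$, each of them is a single point. Thus $|\coreset|=\min\{t,n\}\ge k$. For the final $\mathcal L$, define
\[
\tau=\max_{u\in\mathcal L}\kappa(u),\qquad\text{and}\qquad \sigma(p)=p_u\ \text{ for }u\in\mathcal L,\ p\in P_u .
\]

\begin{lemma}
\label{lem:refine}
$\Refine(t,\kappa)$ runs in $O(tN+N\log N)$ time. If $\tau>0$, then it splits exactly $t-1$ nodes, each with key at least $\tau$, and $P$ has more than $k$ distinct points.
\end{lemma}

\begin{proof}
Keep $\mathcal L$ in a heap. A split takes two calls to Lemma~\ref{lem:oracle} and $O(\log n)=O(\log N)$ time in the heap, and there are at most $t-1$ splits. If $\tau>0$, the loop ended because $|\mathcal L|=t$. So there were $t-1$ splits, and $P$ meets $t>k$ disjoint boxes. The key of a child is at most that of its parent, so the largest key in $\mathcal L$ never increases. It was therefore at least $\tau$ at every split.
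\end{proof}

\section{$k$-Center Clustering}
\label{sec:center}

\paragraph{Algorithm.}
Let $\delta=\eps/2$ and $K=K(\delta,0)=O(k)$. Compute $\coreset=\Refine(K+1,\kappa)$ with $\kappa(u)=s_u$. Run the standard algorithm on $\coreset$ and return its output $\ret$.

\paragraph{Analysis.}
Let $r=\mathbf{u}_{\opt}(P)$ be the optimal cost.

\begin{lemma}
\label{lem:movecenter}
Every $p\in P$ satisfies $\phi(p,\sigma(p))\le\delta r$.
\end{lemma}

\begin{proof}
By~\eqref{eq:diam}, $\phi(p,\sigma(p))\le\tau$, so assume $\tau>0$. By Lemma~\ref{lem:refine}, $r>0$ and $K$ nodes of size at least $\tau$ were split. Apply Lemma~\ref{lem:coarse} with $C=\opt$ and $J=0$, so that $f$ equals $r$ on all of $P$. One of these $K$ nodes is fine, and hence $\tau\le\delta r$.
\end{proof}

Every point of $\coreset\subseteq P$ is within distance $r$ of $\opt$, and hence within $(1+\delta)r$ of $\sigma(\opt)$. The latter is a set of at most $k$ points of $\coreset$, so $\mathbf{u}_\ret(\coreset)\le\gamma(1+\delta)r$. Using Lemma~\ref{lem:movecenter} once more,
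\[
\mathbf{u}_\ret(P)\le\gamma(1+\delta)r+\delta r\le(1+\eps)\gamma r .
\]
Together with the running time from Lemma~\ref{lem:refine}, this proves the following.

\begin{theorem}
\label{thm:center}
For an acyclic join query $\Q$, an instance $\D$ with at most $N$ tuples per relation, a parameter $k$ and a constant $\eps\in(0,1)$, a deterministic algorithm finds a set $\ret$ of $k$ points of $\Q(\D)$ with $\mathbf{u}_\ret(\Q(\D))\le(1+\eps)\gamma\,\mathbf{u}_{\opt}(\Q(\D))$ in $O(kN+N\log N+\Tcen(k))$ time.
\end{theorem}

The algorithm of Feder and Greene~\cite{FG88} has $\gamma=2$ and takes $O(y\log k)$ time on $y$ points. Using it, and halving $\eps$, gives a $(2+\eps)$-approximation in $O(kN+N\log N)$ total time.

\section{$k$-Median and $k$-Means Clustering}
\label{sec:means}

Let $z=1$ for $k$-median and $z=2$ for $k$-means, and write $\cost_C(X)=\sum_{p\in X}\phi^z(p,C)$.

\paragraph{Algorithm.}
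Compute $n$ by Lemma~\ref{lem:oracle}. Let
\[
\eta=\frac{\eps}{10},\qquad \delta=\frac{\eta}{8d},\qquad J=\lceil\log_2n\rceil,\qquad K=K(\delta,J)=O(k\log N).
\]
Compute $\coreset=\Refine(2K,\kappa)$ with $\kappa(u)=n_us_u^z$. Run the standard algorithm on the weighted set $\coreset$ and return its output $\ret$.

\paragraph{Analysis.}
Let $\Delta=\cost_{\opt}(P)$ be the optimal cost.

\begin{lemma}
\label{lem:movemeans}
$\sum_{p\in P}\phi^z(p,\sigma(p))\le\eta^z\Delta$.
\end{lemma}

\begin{proof}
By~\eqref{eq:diam}, the sum is at most $\sum_{u\in\mathcal L}n_us_u^z\le2K\tau$, so assume $\tau>0$. By Lemma~\ref{lem:refine}, $\Delta>0$ and $2K-1$ nodes with key at least $\tau$ were split.

Apply Lemma~\ref{lem:coarse} with $C=\opt$ and $r=(\Delta/n)^{1/z}$. Its hypothesis holds because $\phi(p,\opt)\le\Delta^{1/z}=n^{1/z}r\le2^Jr$. So at least $K$ of the split nodes are fine. Note also that $\sum_{p\in P}f(p)^z\le nr^z+\Delta=2\Delta$.

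Fix $p\in P$. The nodes $u$ with $p\in P_u$ form a path from the root. The first fine node on this path has size at most $\delta f(p)$, and by Lemma~\ref{lem:tree}(i) the sizes decrease geometrically along the path. Hence
\[
\sum_{u\text{ fine},\ p\in P_u}s_u^z\ \le\ \delta^zf(p)^z\sum_{i\ge0}\Bigl(1-\frac1{2d}\Bigr)^{i}\ =\ 2d\,\delta^zf(p)^z .
\]
Summing over $p$ counts each fine node $u$ exactly $n_u$ times, so
\[
K\tau\ \le\ \sum_{u\text{ fine}}n_us_u^z\ \le\ 2d\,\delta^z\sum_{p\in P}f(p)^z\ \le\ 4d\,\delta^z\Delta .
\]
Thus $2K\tau\le8d\,\delta^z\Delta\le(8d\delta)^z\Delta=\eta^z\Delta$.
\end{proof}

As a multiset, $\coreset$ consists of the points $\sigma(p)$, $p\in P$. For every set $C$ of centers we have $|\phi(p,C)-\phi(\sigma(p),C)|\le\phi(p,\sigma(p))$. Lemma~\ref{lem:movemeans} and the triangle inequality for the $\ell_z$ norm on $\R^n$ therefore give
\begin{equation}
\label{eq:coreset}
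\bigl|\cost_C(P)^{1/z}-\cost_C(\coreset)^{1/z}\bigr|\le\eta\,\Delta^{1/z}.
\end{equation}
Taking $C=\opt$ shows that $\cost_{\opt}(\coreset)\le(1+\eta)^z\Delta$. By Lemma~\ref{lem:two}, some set of at most $k$ points of $\coreset$ has at most twice this cost on $\coreset$. So $\cost_\ret(\coreset)\le2\gamma(1+\eta)^z\Delta$. Taking $C=\ret$ in~\eqref{eq:coreset},
\[
\cost_\ret(P)^{1/z}\le\bigl((2\gamma)^{1/z}(1+\eta)+\eta\bigr)\Delta^{1/z}\le(1+2\eta)(2\gamma\Delta)^{1/z}.
\]
Since $2(1+2\eta)^z\le2(1+\eps/5)^2\le2+\eps$, we get $\cost_\ret(P)\le(2+\eps)\gamma\Delta$. The running time again follows from Lemma~\ref{lem:refine}, and we have proved the second theorem.

\begin{theorem}
\label{thm:means}
For an acyclic join query $\Q$, an instance $\D$ with at most $N$ tuples per relation, a parameter $k$ and a constant $\eps\in(0,1)$, a deterministic algorithm finds a set $\ret$ of $k$ points of $\Q(\D)$ with $\mu_\ret(\Q(\D))\le(2+\eps)\gamma\,\mu_{\opt}(\Q(\D))$ in $O(kN\log N+\Tmean(k\log N))$ time. The same holds for $k$-median, with $\mathbf{v}$ and $\Tmed$ in place of $\mu$ and $\Tmean$.
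\end{theorem}

\section{Extensions}
\label{sec:ext}

\paragraph{Cyclic queries.}
We use the same standard reduction as~\cite{ES26}. Let $\Q$ have fractional hypertree width $\mathsf{fhw}$. Evaluating the bags of an optimal decomposition gives an acyclic join with the same result and $O(N^{\mathsf{fhw}})$ tuples per relation~\cite{AGM13}. A worst-case optimal join algorithm does this deterministically in $O(N^{\mathsf{fhw}}\log N)$ time~\cite{Vel14}. Theorems~\ref{thm:center} and~\ref{thm:means} therefore hold for every join query, with $N^{\mathsf{fhw}}$ in place of $N$.

\paragraph{Projections.}
Suppose that we cluster the projections of the join results on some of the attributes, keeping duplicates. Then $P$ is a multiset, and Lemma~\ref{lem:oracle} applies to it by leaving the other attributes unconstrained. We used distinctness of the points only to conclude that $|\coreset|\ge k$. If now $|\coreset|<k$, then $\tau=0$ and $\coreset$ is itself a solution of cost zero. So both theorems carry over.

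\section{Future work}

Each split scans the whole database, although successive boxes are closely related. Sharing work between splits is a natural way to approach the question, raised in~\cite{ES26}, of whether the product $kN$ is necessary. As in~\cite{ES26}, the hidden constants are exponential in $d$. It would be interesting to keep the linear dependence on $k$ and $N$ with a polynomial dependence on $d$.

\appendix
\section{Missing proof from Section~\ref{sec:prelim}}
\label{app:oracle}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Root the join tree. For each edge, sort the tuples of its two relations together by their shared attributes. Give each tuple a label in $\{1,\dots,2N\}$ for that edge, so that two labels are equal exactly when the tuples agree on the shared attributes. This is the preprocessing.

Given $\rho$, ignore every tuple that has a value outside the corresponding side of $\rho$. The join of the remaining tuples is $P\cap\rho$. Define the \emph{summary} of a set of tuples to be its cardinality and, if it is nonempty, one member and the minimum and maximum of each attribute. We need the summary of $P\cap\rho$.

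For a tuple $x$ of a relation $R$, let $W(x)$ be the set of tuples that extend $x$ in the join of the subtree rooted at $R$. For a child $R'$ of $R$, let $W(x,R')$ be the union of the sets $W(x')$ over the tuples $x'\in R'$ that have the same label as $x$ on this edge. This union is disjoint and depends only on the label. An attribute that occurs both inside and outside the subtree of $R'$ occurs in both $R'$ and $R$. Hence the members of $W(x)$ are obtained, once each, by combining $x$ with an arbitrary member of $W(x,R')$ for every child $R'$.

Cardinalities add under disjoint unions and multiply under these combinations. In both cases, a member, the minima and the maxima of a nonempty result can be read off from the summaries of the operands, in constant time per operand. So we process the relations bottom-up, and accumulate the summaries of the unions in arrays indexed by label. This takes constant time per tuple. Finally, $P\cap\rho$ is the disjoint union of the sets $W(x)$ over the tuples $x$ of the root relation.
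\end{proof}

\end{document}
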